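\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\F{\mathcal{F}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\R{\mathcal{R}}
\def\S{\mathcal{S}}
\def\XNLP{\mathsf{XNLP}}

\begin{document}

\title{Proportionality by Item Deletion: An ETH-Tight Quadratic Exponent in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proportionality by Item Deletion and the Number of Agents}
\institute{}
\maketitle

\begin{abstract}
In \textsc{Proportionality by Item Deletion} (PID), $n$ agents with equal entitlements rank $m$ indivisible items. The task is to delete at most $k$ items so that the rest can be allocated proportionally for all utilities compatible with the rankings. Dorn, de Haan, and Schlotter solved PID in polynomial time for three agents and asked how its complexity depends on~$n$. Our main result is that PID is $\XNLP$-complete with parameter $n$, hence $\mathsf{W}[t]$-hard for every $t$, and that it has no $f(n)\,m^{o(n^2)}$ time algorithm under the Exponential Time Hypothesis (ETH). For each fixed $0<\varepsilon<1/2$, both lower bounds hold even for distinguishing instances where all but $m^\varepsilon$ items can be allocated from those where at most $m^\varepsilon$ can. We also solve PID in $(n+k)^{O(n^2)}m^{O(1)}$ time. Thus the quadratic exponent is optimal under the ETH, and PID is fixed-parameter tractable with parameter $n+k$. With unequal entitlements, the problem is $\mathsf{NP}$-complete already for six agents.
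\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $m$ indivisible items are to be divided among $n$ agents, and that each agent reveals only a ranking of the items. An allocation is \emph{proportional} if every agent receives at least a $1/n$ fraction of the total value, whichever additive utility function lies behind her ranking. This notion is also known as necessary or SD-proportionality~\cite{AGMW}. Whether such an allocation exists can be decided by computing a matching, but the answer is often negative. For example, it is negative as soon as two agents have the same favorite item.

The organizer may then withhold some items and divide the others. Withholding as few as possible is the \textsc{Proportionality by Item Deletion} (PID) problem of Dorn, de Haan, and Schlotter~\cite{DHS17}. They showed that PID is tractable for three agents and intractable when the number of agents is arbitrary. Many division problems involve a small group and a large number of items, so one would like to know how fast the difficulty grows with the size of the group.

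We show that, under the Exponential Time Hypothesis (ETH), the best possible running time is $m^{\Theta(n^2)}$. One might expect a linear exponent, since a dynamic program would keep one position in each of the $n$ lists. The additional factor of $n$ comes from rounding. An agent claims $\lceil i/n\rceil$ of her top $i$ items. If $i$ is a multiple of $n$, then up to $n-1$ of these items can be moved far down her list without reducing her claim on the others. The new positions of the moved items matter later on, so each agent can carry $\Theta(n)$ numbers from one part of the instance to another. Our lower bound uses this memory to carry out a computation. Our algorithm shows that $O(n^2)$ numbers are also all that one needs to remember.

\subsection{Related Work}

Aziz et al.~\cite{AGMW} gave the matching-based test for the existence of a proportional allocation; it also handles ties and unequal entitlements. Control problems in fair division were put forward by Aziz, Schlotter, and Walsh~\cite{ASW}. For two agents proportionality coincides with envy-freeness, and PID is solved by the algorithm of Brams, Kilgour, and Klamler~\cite{BKK}; see also~\cite{ASW}.

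The closest work is that of Dorn et al.~\cite{DHS17}. Besides their algorithm for three agents, they proved that PID is $\mathsf{NP}$-complete, and $\mathsf{W}[3]$-hard with respect to the number $k$ of deletions. The journal version~\cite{DHS21} adds a strong inapproximability result. These lower bounds use an unbounded number of agents. The concluding section of~\cite{DHS17} asks whether PID is polynomial for every constant $n$, whether it is fixed-parameter tractable with parameter $n$, and whether it is so with the combined parameter $(k,n)$. Our algorithm takes from~\cite{DHS17} the language of prefixes, boundaries, and obstructions, and the idea of putting $n$ deleted items back, which is used there for $n=3$.

Parameterized algorithms have also been studied for repairing a \emph{given} allocation under cardinal utilities, by donating goods~\cite{BBHKL} or by reallocating them~\cite{BDIJPS}. In PID the allocation is chosen freely after the deletions.

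The class $\XNLP$ was introduced by Elberfeld, Stockhusen, and Tantau~\cite{EST} and developed by Bodlaender et al.~\cite{BGNS}. We reduce from a problem of~\cite{BGNS}, where counters that move in only one direction also appear as a tool for hardness proofs. Freezing such a counter by pairing it with its complement is a standard device.

\subsection{Our Contribution}

Section~\ref{sec:lower} contains our main result, Theorem~\ref{thm:lower}. It shows that PID is $\XNLP$-hard with parameter $n$, which rules out fixed-parameter tractability unless $\mathsf{FPT}=\mathsf{W}[t]$ for all $t$. It also shows that, under the ETH, no algorithm runs in time $f(n)\,m^{o(n^2)}$. The reduction produces instances in which either almost all or almost none of the items can be allocated. So for every fixed $\varepsilon>0$, the same bounds apply to approximating the number of deleted items, or the number of allocated items, within a factor of $m^{1-\varepsilon}$. A variant of the construction gives $\mathsf{NP}$-completeness for six agents with unequal entitlements (Theorem~\ref{thm:weights}).

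In Section~\ref{sec:algo} we solve PID, with equal entitlements, in time $(n+k)^{O(n^2)}m^{O(1)}$ (Theorem~\ref{thm:algo}). This matches the lower bound and proves fixed-parameter tractability with parameter $n+k$. In particular, the running time is polynomial for constant~$n$. A nondeterministic version of the algorithm completes the proof that PID is $\XNLP$-complete (Theorem~\ref{thm:complete}). Together, these results answer the three questions above.

\section{Preliminaries}

\noindent
{\bf Complexity.}
We refer to~\cite{Cygan} for parameterized complexity and to~\cite{IPZ} for the ETH. The letter $f$ in a resource bound stands for an arbitrary computable function. A problem with input $x$ and parameter $w$ is in $\XNLP$ if a nondeterministic algorithm solves it in $f(w)|x|^{O(1)}$ time and $f(w)\log|x|$ space simultaneously. Hardness is defined by parameterized reductions that use $O(f(w)+\log|x|)$ space. Every $\XNLP$-hard problem is $\mathsf{W}[t]$-hard for all $t$ \cite[Lemma~2.2]{BGNS}.

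\medskip
\noindent
{\bf Preferences and proportionality.}
A \emph{profile} $\P=(N,I,L)$ consists of a set $N$ of $n\ge2$ agents, a set $I$ of $m$ items, and a linear order $L^a$ of $I$ for each agent $a$, with the best item first. An allocation $\pi:I\to N$ is \emph{proportional} if, for all $a\in N$ and $1\le i\le m$, agent $a$ receives at least $i/n$ of the first $i$ items of $L^a$. This is equivalent to the definition in Section~\ref{sec:intro}; see~\cite{AGMW}. In other words, $n$ divides $m$, and for each $j\le m/n$ every agent receives at least $j$ of her top $n(j-1)+1$ items.

\medskip
\noindent
{\bf Deleting items.}
A set $X\subseteq I$ is \emph{feasible} if the profile obtained by restricting all lists to $X$ admits a proportional allocation. The empty set is feasible. When $X$ is clear from the context, we call its items \emph{kept} and the others \emph{deleted}. Given $(\P,k)$, the PID problem asks whether there is a feasible set of size at least $m-k$.

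\section{Lower Bounds in the Number of Agents}
\label{sec:lower}

The aim of this section is to prove the following theorem.

\begin{theorem}
\label{thm:lower}
PID is $\XNLP$-hard with parameter $n$, and unless the ETH fails, it cannot be solved in $f(n)\,m^{o(n^2)}$ time. For every fixed $0<\varepsilon<1/2$, both statements hold even for the task of distinguishing the following cases:
\begin{itemize}
\item[(i)] some feasible set has at least $m-m^\varepsilon$ items;
\item[(ii)] every feasible set has at most $m^\varepsilon$ items.
\end{itemize}
\end{theorem}

We first express a satisfiability problem by a network of inequalities. We then show that $O(\sqrt K)$ agents can simulate any such network in which at most $K$ values are in transit at a time.

\subsection{Chained Formulas and Networks}

{\bf Chained formulas.}
A \emph{chained formula of width $w$} has disjoint sets $V_1,\dots,V_r$ of $w$ variables each, where $r\ge2$. All variables take values in $\{0,\dots,q\}$, with $q$ given in unary. A \emph{literal} is a condition $x\in S$ for a variable $x$ and a set $S\subseteq\{0,\dots,q\}$. A \emph{clause} is a nonempty disjunction of literals. The formula consists of lists $\Phi_1,\dots,\Phi_{r-1}$ of clauses, where $\Phi_i$ uses only variables of $V_i\cup V_{i+1}$.

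Deciding whether all clauses can be satisfied is $\XNLP$-hard with parameter $w$ \cite[Corollary~3.4]{BGNS}. That result is stated for Boolean variables, where each layer is partitioned into $w$ groups and exactly one variable per group must be true. To obtain our form, regard each group as one variable whose value names the true member, and restrict its range by a clause with a single literal.

\medskip
\noindent
{\bf Networks.}
A \emph{network} is a directed graph on nodes $1,\dots,J$ in which every arc $(i,j)$ has $i<j$, and all in-degrees and out-degrees are at most~2. Each node $j$ has a \emph{domain} $\{0,\dots,q_j\}$ and an integer \emph{demand} $d_j$ between $0$ and its in-degree. Each arc $(i,j)$ carries a function
$$\varphi_{ij}:\{0,\dots,q_i\}\to\{-1,0,\dots,q_j\}.$$
A \emph{run} declares some nodes \emph{active} and gives each active node $j$ a value $z_j$ from its domain, subject to the following rule. Every active node $j$ must have at least $d_j$ \emph{supporting} arcs, that is, arcs $(i,j)$ such that $i$ is active and $\varphi_{ij}(z_i)\ge z_j$. A run is \emph{complete} if all nodes are active. The \emph{cutwidth} of the network is the maximum, over all $g$, of the number of arcs $(i,j)$ with $i\le g<j$.

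\begin{lemma}
\label{lem:network}
From a chained formula of width $w$ one can construct, in logarithmic space, a network of cutwidth at most $4w+3$ with the following properties. If the formula is satisfiable, then the network has a complete run. If the last node is active in some run, then the formula is satisfiable.
\end{lemma}

\begin{proof}
Add a twin $\bar x$ for each variable $x$. The \emph{opening} and \emph{closing} clauses of $x$ are, respectively,
$$(x<s)\vee(\bar x\le q-s)\qquad\text{and}\qquad (x>s)\vee(\bar x\ge q-s),$$
for all $s\in\{-1,0,\dots,q\}$. They all hold if $\bar x=q-x$. Let $O_i$ and $C_i$ list the opening and the closing clauses of the variables in $V_i$. Arrange all clauses in the order
$$O_1,\quad O_2,\Phi_1,C_1,\quad O_3,\Phi_2,C_2,\quad\dots,\quad O_r,\Phi_{r-1},C_{r-1},\quad C_r.$$
We go through this sequence literal by literal and create nodes as follows.
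\begin{itemize}
\item For a literal $x\in S$, first create a \emph{reading node} of $x$ with domain $\{0,\dots,q\}$. If it is the first reading node of $x$, its demand is $0$. Otherwise its demand is $1$, and it receives an arc with the identity function from the previous reading node of $x$. Twins are treated like all other variables.
\item Next create an \emph{or-node} with domain $\{0,1\}$ and demand $1$. It receives an arc from this reading node, carrying the indicator function of $S$. It also receives an identity arc from the previous or-node of the same clause, if there is one.
\item At the end of each clause create an \emph{and-node} with domain $\{0\}$ and demand equal to its in-degree. It receives an arc with the function $z\mapsto z-1$ from the last or-node. It also receives an identity arc from the previous and-node, if there is one.
\end{itemize}
All degrees are within the bounds. A gap between consecutive nodes is crossed by at most $4w$ arcs joining reading nodes, since these belong to distinct variables or twins from at most two layers. It is crossed by at most three other arcs.

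Suppose that the formula has a satisfying assignment, and extend it by $\bar x=q-x$. Give each reading node the value of its variable and each and-node the value $0$. Give an or-node the value $1$ exactly if one of the literals read so far in its clause is true. This is a complete run.

Conversely, consider a run in which the last node is active. Then all and-nodes are active, so the last or-node of each clause is active and has value~$1$. Following supporting arcs backwards, we find in each clause an active reading node whose value satisfies its literal. Assign $-1$ to the inactive reading nodes. Then the successive readings of any variable or twin are non-increasing.

Fix an original variable $x$. Let $u,\bar u$ be the last readings of $x,\bar x$ in the opening clauses, and let $v,\bar v$ be their first readings in the closing clauses. Thus $u\ge v$ and $\bar u\ge\bar v$. In the opening clause with $s=u$, the reading of $x$ is at least $u$. So the second literal holds there, which gives $\bar u\le q-u$. In the same way, the closing clause with $s=v$ gives $\bar v\ge q-v$, and in particular $v\ge0$. Hence
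$$q\le v+\bar v\le u+\bar u\le q,$$
and so $u=v$. All readings of $x$ in $\Phi_1,\dots,\Phi_{r-1}$ therefore equal $v$. These values form a satisfying assignment.
\qed
\end{proof}

\subsection{Simulating a Network with Few Agents}
\label{sec:simulation}

Fix a network of cutwidth at most $K\ge1$, and let $h=\lceil\sqrt K\,\rceil$. We use $h+4$ agents called \emph{keepers} and $h+3$ agents called \emph{guards}, so $n=2h+7$. Each node $j$ will have a keeper $a_j$ as its \emph{owner}. An arc $(i,j)$ is \emph{held} by $a_j$. Let $p_j$ denote the number of arcs $(i,j')$ with $i<j<j'$ that are held by $a_j$.

\begin{lemma}
\label{lem:owners}
Using $O(f(K)+\log J)$ space, owners can be chosen so that
\begin{itemize}
\item[(a)] a node and its out-neighbors have pairwise distinct owners, and
\item[(b)] for every $j$, each keeper holds at most $h+2$ arcs $(i,j')$ with $i<j\le j'$.
\end{itemize}
\end{lemma}

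\begin{proof}
Choose $a_j$ for $j=J,\dots,1$. At node $j$, exclude the owners of its out-neighbors and of the later nodes that share an in-neighbor with $j$. These are at most four keepers. Also exclude each keeper holding more than $h$ arcs $(i,j')$ with $i<j<j'$. There are at most $K/(h+1)<h$ of these. Let $a_j$ be the first keeper that remains. This ensures (a), as well as $p_j\le h$.

For (b), take a keeper and let $j^*$ be the first node she owns with $j^*\ge j$; if there is none, she holds no such arc. Each arc in question either ends at $j^*$ or is counted by $p_{j^*}$. So there are at most $h+2$ of them.

Apart from counters, the procedure only has to store the holders of the at most $K$ arcs crossing the current gap, listed in lexicographic order of these arcs.
\qed
\end{proof}

\noindent
{\bf The profile.}
For each node $j$ we create \emph{options} $o_j^0,\dots,o_j^{q_j}$ and a set $F_j=\{f_j^a\mid a\in N\setminus\{a_j\}\}$ of $n-1$ \emph{fillers}. Let $I_j$ be the set of these items, and let $I_{<j}=I_1\cup\dots\cup I_{j-1}$. Fix a set $F'_j\subseteq F_j$ of $p_j+d_j$ fillers; this is possible since $p_j+d_j\le h+2$. For $-1\le z\le q_j$, let
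$$E_j^z=\{o_i^y\mid (i,j)\text{ is an arc and }\varphi_{ij}(y)=z\}.$$
We write $[Z]$ for the items of a set $Z$ in some fixed order. The list $L^a$ is the concatenation of \emph{segments} $L^a_1,\dots,L^a_J$, defined as follows.
\begin{itemize}
\item If $a$ owns neither $j$ nor an out-neighbor of $j$, then
$$L^a_j:\ f_j^a,\ [F_j\setminus\{f_j^a\}],\ o_j^0,\ o_j^1,\ \dots,\ o_j^{q_j}.$$
\item If $a$ owns an out-neighbor of $j$, then
$$L^a_j:\ f_j^a,\ [F_j\setminus\{f_j^a\}].$$
\item If $a$ owns $j$, then
$$L^a_j:\ [F'_j],\ [E_j^{-1}],\ o_j^0,\ [E_j^0],\ o_j^1,\ [E_j^1],\ \dots,\ o_j^{q_j},\ [E_j^{q_j}],\ [F_j\setminus F'_j].$$
\end{itemize}
Thus the holder of an arc $(i,j)$ postpones the options of $i$ to her $j$th segment, and nothing else is postponed. By Lemma~\ref{lem:owners}(a), each list contains every item exactly once. Guards always fall under the first case.

The following count links positions in the lists to demands. Suppose that $X$ contains at most one option of each node before $j$, all fillers of $j$, and exactly one option $o_j^z$ of $j$. Let $s$ be the number of arcs $(i,j)$ for which $X$ contains an option $o_i^y$ with $\varphi_{ij}(y)\ge z$. Among the arcs counted by $p_j$, let $p'$ be the number of those whose tail has a kept option. Then $a_j$ ranks exactly $s+p'$ kept items of $I_{<j}$ below $o_j^z$. The kept items of $I_j$ that she ranks above $o_j^z$ are those of $F'_j$. So the total number of kept items that she ranks above $o_j^z$ is
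\begin{equation}
\label{eq:count}
|X\cap I_{<j}|+(p_j-p')+(d_j-s).
\end{equation}

\begin{lemma}
\label{lem:completeness}
If the network has a complete run, then there is a feasible set containing $n$ items from every $I_j$.
\end{lemma}

\begin{proof}
Keep all fillers and the options $o_j^{z_j}$. Give $f_j^a$ to $a$ and $o_j^{z_j}$ to $a_j$. It suffices to show that the item each agent gets from $I_j$ is preceded in her list by at most $n(j-1)$ kept items. For $a\neq a_j$, this item opens her $j$th segment, so only items of $I_{<j}$ precede it. For $a_j$, apply~(\ref{eq:count}) with $p'=p_j$ and $s\ge d_j$.
\qed
\end{proof}

The next lemma applies to all feasible sets, with no bound on the number of deletions. This is what produces the large gap in Theorem~\ref{thm:lower}.

\begin{lemma}
\label{lem:soundness}
For every feasible set $X$ there is a run such that $X\cap I_j=F_j\cup\{o_j^{z_j}\}$ for each active node $j$, and $X\cap I_j=\emptyset$ for each inactive node $j$.
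\end{lemma}

\begin{proof}
Fix a proportional allocation of $X$. We define the run by induction on $j$. Suppose that the nodes before $j$ have been treated and that $t$ of them are active, so $|X\cap I_{<j}|=nt$.

By Lemma~\ref{lem:owners}(b), the first $j-1$ segments of any agent contain at least $nt-(h+2)>n(t-1)$ kept items. Hence each agent receives at least $t$ items of $I_{<j}$, and therefore exactly $t$. Now consider any initial part of an agent's first $j$ segments. Proportionality implies the following.
\begin{itemize}
\item[$(*)$] If this part has more than $nt$ kept items, then she receives an item of $I_j$ from it. If it has more than $n(t+1)$ kept items, then she receives two.
\end{itemize}

If $X\cap I_j=\emptyset$, we declare $j$ inactive. Assume from now on that $X\cap I_j\neq\emptyset$.

First, some filler of $j$ is kept. Otherwise, by $(*)$, every guard would have to receive the first kept option of $j$. By $(*)$ again, every guard then receives a filler of $j$, so at least $h+3$ fillers are kept. Consequently, the list of \emph{each} agent $a\ne a_j$ contains at least $nt-(h+2)+(h+3)>nt$ kept items up to the end of $F_j$. So each of these $n-1$ agents receives a filler of $j$. We conclude that all of $F_j$ is kept, that each agent $a\neq a_j$ gets exactly one item of $F_j$, and that $a_j$ gets none.

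Second, at most one option of $j$ is kept. Otherwise the second kept option would be the $(n(t+1)+1)$th kept item of every guard. By $(*)$, every guard would then receive one of the first two kept options. This is impossible, as there are more than two guards.

Third, the first $j$ segments of $a_j$ contain at least $nt-(h+2)+(n-1)>nt$ kept items. By $(*)$, she receives an item of $I_j$ that is among her top $nt+1$ kept items. It is not a filler, so it is an option $o_j^z$, and the value of~(\ref{eq:count}) is at most $nt$. Since $p'\le p_j$, this gives $s\ge d_j$. Hence we may declare $j$ active with $z_j=z$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Given a chained formula of width $w$, take the network of Lemma~\ref{lem:network}, with nodes $1,\dots,J_0$. Let $K=4w+3$ and $n=2\lceil\sqrt K\,\rceil+7$, and set
$$k=\sum_{j=1}^{J_0}(n+q_j),\qquad M=k^{\lceil1/\varepsilon\rceil}.$$
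Append $M$ new nodes. Each has domain $\{0\}$ and demand $1$, and receives an arc with the constant function $0$ from the preceding node. The cutwidth remains at most $K$. Now build the profile of this network. The old nodes contribute $k$ items and each new node contributes $n$. So $m=k+nM$ and $k\le m^\varepsilon$.

If the formula is satisfiable, then the extended network has a complete run. By Lemma~\ref{lem:completeness}, some feasible set contains all items of the new nodes. Then $(\P,k)$ is a yes-instance and (i) holds.

If the formula is unsatisfiable, then node $J_0$ is inactive in every run, and so are all new nodes. By Lemma~\ref{lem:soundness}, every feasible set has at most $k<m-k$ items. Then $(\P,k)$ is a no-instance and (ii) holds.

For fixed $\varepsilon$, the construction takes polynomial time. Its space usage is logarithmic, apart from the additive term $f(K)$ in Lemma~\ref{lem:owners}. This proves $\XNLP$-hardness.

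Finally, unless the ETH fails, no algorithm decides in time $f(w)|V|^{o(w)}$ whether a graph $(V,E)$ has a dominating set of size at most $w$; see~\cite{CHKX} and \cite[Chapter~14]{Cygan}. This question is expressed by a chained formula of width $w$. Let the variables $x_1,\dots,x_w$ of $V_1$ range over the vertices, and leave $V_2$ unused. For each vertex, add the clause $\bigvee_{i=1}^w(x_i\in S)$, where $S$ is its closed neighborhood. Our reduction gives $m=|V|^{O(1)}$ and $n^2=O(w)$. So an $f(n)\,m^{o(n^2)}$ time algorithm would contradict the ETH.
\qed
\end{proof}

For fixed $0<\varepsilon<1$ and large $m$, an $m^{1-\varepsilon}$-approximation distinguishes the two cases of Theorem~\ref{thm:lower} applied with $\varepsilon/2$. This holds whether we minimize the number of deleted items or maximize the number of kept ones. Both approximation problems therefore obey the same lower bounds.

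\subsection{Unequal Entitlements}

The capacity of a keeper comes from her small share $1/n$. If shares may differ, then a single agent can store arbitrarily many values. Let each agent $a$ have a positive integer \emph{weight} $w_a$, and let $W$ be the total weight. Proportionality now requires that $a$ receive at least $i\,w_a/W$ of her top $i$ items, for all $i$.

\begin{theorem}
\label{thm:weights}
With weights given in unary as part of the input, PID is $\mathsf{NP}$-complete for six agents.
\end{theorem}

\begin{proof}
Membership in $\mathsf{NP}$ is clear. By Lemma~\ref{lem:network} and the above encoding of \textsc{Dominating Set}, it is $\mathsf{NP}$-hard to decide whether a network has a complete run.

Subdivide each arc $(i,j)$ by a new node, placed between $i$ and the next original node, with domain $\{0,\dots,q_j+1\}$ and demand $1$. Its incoming arc carries $\varphi_{ij}+1$, and its outgoing arc carries $z\mapsto z-1$. This does not affect the existence of a complete run. Three keepers now suffice for Lemma~\ref{lem:owners}(a): one owns all original nodes, and the other two share the out-neighbors of each original node. Let the new network have $J$ nodes and $K$ arcs.

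The keepers get weight $1$. We add three guards of weight $\gamma=2(K+2)$, so $W=3\gamma+3$. Build the profile of Section~\ref{sec:simulation} with one change: at node $j$, each agent $a\neq a_j$ has $w_a$ fillers of her own, and these open her segment. Thus $|F_j|=W-1$. We ask for a feasible set of size at least $WJ$. A complete run yields one, by the allocation and the argument of Lemma~\ref{lem:completeness} with $W$ in place of $n$.

Conversely, let $X$ be feasible with $|X|\ge WJ$. We claim that no node has two kept options. Otherwise let $j$ be the first such node. For $v\in\{0,1,2\}$, let $X_v$ consist of $X\cap(I_{<j}\cup F_j)$ and the first $v$ kept options of $j$. Put $b_v=|X_v|$ and $\xi_v=\gamma b_v/W$. In the lists restricted to $X$, the set $X_v$ is an initial part for each guard. It contains an initial part of length at least $b_v-K-2$ for each keeper other than $a_j$, and one of length at least $b_v-K-2-W$ for $a_j$. Adding up the claims on $X_v$, we get
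$$b_v\ge3\lceil\xi_v\rceil+\frac{3(b_v-K-2)-W}{W},\qquad\text{so}\qquad
\lceil\xi_v\rceil-\xi_v\le\frac13+\frac{K+2}{W}<\frac12.$$
Thus each $\xi_v$ lies in an interval $(c-\frac12,c]$ with $c$ an integer. Since $\xi_{v+1}-\xi_v=\gamma/W<\frac13$, all three lie in the same interval. But $\xi_2-\xi_0=2\gamma/W>\frac12$. This contradiction proves the claim.

As $|X|\ge WJ$, the set $X$ contains all fillers and exactly one option $o_j^{z_j}$ of each node $j$. Fix $j$. Since $K<W-1$, every agent $a$ claims $w_a(j-1)$ items from her first $j-1$ segments, and these claims exhaust $X\cap I_{<j}$. Every agent $a\neq a_j$ claims $w_aj$ items from her list up to the end of $F_j$, so these agents also take all of $F_j$. The top $W(j-1)+1$ kept items of $a_j$ lie in her first $j$ segments, and she claims $j$ of them. Hence $o_j^{z_j}$ is among them, and (\ref{eq:count}) gives $s\ge d_j$. So the values $z_j$ form a complete run.
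\qed
\end{proof}

\section{An Algorithm with a Matching Exponent}
\label{sec:algo}

We return to equal entitlements. We will cover an optimal feasible set by overlapping pieces, each described by $O(n^2)$ numbers, in such a way that feasibility can be checked one piece at a time. Throughout this section, let
$$T=2n^2\qquad\text{and}\qquad\Lambda=2k+(n+4)T+1.$$

\subsection{Basic Concepts: Obstructions and Narrow Prefixes}

{\bf Prefixes.}
A \emph{prefix} is a tuple $\Q=(Q_a)_{a\in N}$ in which $Q_a$ is the set of items in some initial part of $L^a$, possibly empty. We write $\Q\le\R$ if $Q_a\subseteq R_a$ for all $a$. The smallest and the largest prefix are called \emph{empty} and \emph{full}. Let $I(\Q)=\bigcup_aQ_a$. The \emph{core} of $\Q$ is $C(\Q)=\bigcap_aQ_a$, and its \emph{boundary} is $\delta(\Q)=I(\Q)\setminus C(\Q)$.

\medskip
\noindent
{\bf Obstructions.}
Given a set $X$ of kept items, let $\ell_a(\Q)=|X\cap Q_a|$. We define the \emph{load}, the \emph{spread}, and the \emph{surplus} of $\Q$ as
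$$b(\Q)=|X\cap I(\Q)|,\qquad \omega(\Q)=\sum_{a\in N}\bigl(b(\Q)-\ell_a(\Q)\bigr),$$
$$\sigma(\Q)=b(\Q)-\sum_{a\in N}\lceil\ell_a(\Q)/n\rceil.$$
A prefix with negative surplus is an \emph{obstruction} for $X$. The next lemma restates the known matching characterization~\cite{AGMW,DHS17}.

\begin{lemma}
\label{lem:hall}
A set $X$ is feasible if and only if it has no obstruction.
\end{lemma}

\begin{proof}
A proportional allocation gives each agent $a$ at least $\lceil\ell_a(\Q)/n\rceil$ items of $X\cap Q_a$. Bundles are disjoint, so $\sigma(\Q)\ge0$.

Conversely, suppose that there is no obstruction. The full prefix shows that $n$ divides $|X|$. For $a\in N$ and $1\le j\le|X|/n$, join a \emph{slot} $(a,j)$ to the top $n(j-1)+1$ kept items of $a$. Given a set of slots, let $j_a$ be the largest index of a slot of $a$ in it. Let $Q_a$ be the shortest initial part of $L^a$ containing all neighbors of that slot. If there is no such slot, let $j_a=0$ and $Q_a=\emptyset$. The set has at most $\sum_aj_a$ slots and $b(\Q)\ge\sum_aj_a$ neighbors. By Hall's theorem there is a perfect matching, and it defines a proportional allocation.
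\qed
\end{proof}

Call $\Q$ \emph{narrow} if $\omega(\Q)\le T$, and \emph{wide} otherwise. Since $\lceil\ell/n\rceil\le(\ell+n-1)/n$ for every integer $\ell$, we have
\begin{equation}
\label{eq:surplus}
\sigma(\Q)\ge\omega(\Q)/n-(n-1).
\end{equation}
So every wide prefix has surplus greater than $n+1$, and every obstruction is narrow. A narrow prefix has at most $T$ kept items in its boundary, because each of them contributes to the spread.

Two narrow prefixes need not be comparable, but their sets of kept items are nested up to $O(n)$ exceptions. This fact keeps the exponent of our algorithm quadratic.

\begin{lemma}
\label{lem:nested}
If $\Q$ and $\R$ are narrow and $b(\Q)\le b(\R)$, then $I(\Q)\setminus I(\R)$ contains at most $2T/n$ kept items.
\end{lemma}

\begin{proof}
Let $e$ be the number of these items. Then $I(\R)\setminus I(\Q)$ contains at least $e$ kept items. Consider an agent $a$. If $Q_a\subseteq R_a$, then $b(\Q)-\ell_a(\Q)\ge e$. Otherwise $R_a\subseteq Q_a$, and then $b(\R)-\ell_a(\R)\ge e$. Summing over the agents gives $ne\le\omega(\Q)+\omega(\R)\le2T$.
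\qed
\end{proof}

\subsection{The Structure of an Optimal Solution}
\label{sec:structure}

{\bf Simple sets.}
The \emph{best rank} $\rho(y)$ of an item $y$ is the smallest position at which it occurs in any of the original lists. At most $n$ items have the same best rank. A prefix $\Q$ is \emph{balanced} if the numbers $|Q_a|$ differ pairwise by at most $\Lambda$. A set of items is \emph{simple} if it is a symmetric difference
$$\bigl(I(\B)\setminus I(\A)\bigr)\mathbin{\triangle}Z$$
with the following properties: $\A$ and $\B$ are balanced prefixes, $|Z|\le6T$, and there are $\beta,\beta'\in\{0,\dots,m\}$ such that the best rank of each item of $Z$ is within $\Lambda$ of $\beta$ or of~$\beta'$. These notions do not depend on which items are kept.

There are at most $(m+1)(\Lambda+1)^n$ balanced prefixes. For given $\beta$ and $\beta'$, the items of $Z$ come from a set of size at most $2n(2\Lambda+1)$. Since $\Lambda=O(k+n^3)$, all simple sets can be listed in time $(n+k)^{O(n^2)}m^{O(1)}$.

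\medskip
\noindent
{\bf Milestones.}
For the rest of this subsection, let $(\P,k)$ be a yes-instance. Among the feasible sets of maximum size, fix a set $X$ minimizing $\sum_{y\notin X}\rho(y)$. At most $k$ items are deleted, so every narrow prefix $\Q$ satisfies
\begin{equation}
\label{eq:lengths}
b(\Q)-T\le\ell_a(\Q)\le|Q_a|\le b(\Q)+k\qquad\text{for all }a\in N.
\end{equation}
In particular, $\Q$ is balanced. Items in $I(\Q)$ have best rank at most $b(\Q)+k$, and items outside $I(\Q)$ have best rank greater than $b(\Q)-T$.

Let $\Q^0$ be the empty prefix and $\beta_0=0$. As long as there is a narrow prefix with load greater than $\beta_i+2T$, let $\Q^{i+1}$ be such a prefix with the smallest load, and call this load $\beta_{i+1}$. Suppose that the process stops at $\Q^s$. The full prefix is narrow, so $|X|\le\beta_s+2T$. Let $\Q^{s+1}$ and $\Q^{s+2}$ both be the full prefix, with $\beta_{s+1}=\beta_{s+2}=|X|$. We call these prefixes \emph{milestones}. For $i<s$ and all agents $a,a'$,
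\begin{equation}
\label{eq:spacing}
\ell_a(\Q^{i+1})\ge\beta_{i+1}-T>\beta_i+T\ge\ell_{a'}(\Q^i)+T.
\end{equation}
Hence $\Q^0\le\Q^1\le\dots\le\Q^{s+2}$. Let $D_i=I(\Q^{i+1})\setminus I(\Q^i)$.

The set $D_i$ may contain many kept items and many deleted ones. We show that almost everything near its two ends is deleted, and almost everything in between is kept.

\begin{lemma}
\label{lem:structure}
For each $0\le i\le s+1$, the set $X\cap D_i$ is simple.
\end{lemma}

\begin{proof}
If $i\ge s$, then $|X\cap D_i|\le2T$. The best ranks in $D_i$ exceed $\beta_i-T$ and are at most $m\le\beta_i+2T+k$. So we can take $\A$ and $\B$ empty and $Z=X\cap D_i$.

Let $i<s$. Call a narrow prefix \emph{early} if its load is at most $\beta_i+2T$, and \emph{late} otherwise. By the choice of $\Q^{i+1}$, late prefixes have load at least $\beta_{i+1}$. For each agent $a$, let $A_a$ be the largest of the sets $Q_a$ over all early prefixes $\Q$. Let $B_a$ be the shortest initial part of $L^a$ with $\beta_{i+1}-T$ kept items. Then
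$$\Q\le\A\ \text{ for every early }\Q,\qquad \B\le\Q\ \text{ for every late }\Q.$$
In particular, $\Q^i\le\A$ and $\B\le\Q^{i+1}$. Moreover,
$$\beta_i-T\le|A_a|\le\beta_i+2T+k,\qquad \beta_{i+1}-T\le|B_a|\le\beta_{i+1}-T+k,$$
so $\A$ and $\B$ are balanced. Let $M=I(\B)\setminus I(\A)\subseteq D_i$ and $Z=(X\cap D_i)\mathbin{\triangle}M$. We bound the size of $Z$ and the best ranks of its items.

\smallskip
\noindent
\emph{Kept items outside $M$.}
The set $I(\A)$ is covered by the item sets of $n$ early prefixes, one for each agent. Comparing each of them with the one of largest load, Lemma~\ref{lem:nested} gives
\begin{equation}
\label{eq:join}
b(\A)\le\beta_i+2T+(n-1)\cdot2T/n\le\beta_i+4T.
\end{equation}
An item of $D_i\setminus M$ lies in $I(\A)\setminus I(\Q^i)$ or in $I(\Q^{i+1})\setminus I(\B)$. The first set has at most $4T$ kept items, and its best ranks lie between $\beta_i-T$ and $\beta_i+2T+k$. The second has at most $T$ kept items, and its best ranks lie between $\beta_{i+1}-T$ and $\beta_{i+1}+k$.

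\smallskip
\noindent
\emph{The number of deleted items in $M$.}
We claim that $|M\setminus X|<n$. Otherwise, add $n$ items of $M\setminus X$ to $X$. For every prefix $\Q$, this increases $\sum_a\lceil\ell_a(\Q)/n\rceil$ by at most $n$. Classify the prefixes with respect to the original set $X$. Early prefixes contain none of the added items, so their surplus is unchanged. The load of a late prefix grows by $n$, so its surplus does not decrease. A wide prefix had surplus greater than $n+1$ and loses at most $n$. By Lemma~\ref{lem:hall} the larger set is feasible, a contradiction. It follows that $|Z|<5T+n\le6T$.

\smallskip
\noindent
\emph{The ranks of deleted items in $M$.}
Let $y\in M\setminus X$. Then $\rho(y)>\beta_i-T$, as $y\notin I(\Q^i)$. It remains to show that $\rho(y)\le\beta_i+\Lambda$. Suppose not. Since $y\in I(\B)$, we get $\beta_{i+1}-T>\beta_i+\Lambda-k$. Fix an agent, and let $H$ be the set of her first $\beta_i+\Lambda-k$ items. Then $H\subseteq I(\B)\subseteq I(\Q^{i+1})$.

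At most $k$ items of $H$ are deleted. By~(\ref{eq:join}), at most $\beta_i+4T$ of its kept items lie in $I(\A)$. At most $nT$ of its kept items lie outside $C(\B)$, because each $B_a$ misses exactly $T$ kept items of $I(\Q^{i+1})$. As $|H|=\beta_i+k+(n+4)T+1$, there is a kept item $y'\in H$ that lies in $C(\B)\setminus I(\A)$. Note that $\rho(y')\le|H|<\rho(y)$.

Replace $y'$ by $y$ in $X$. Early prefixes contain neither item. A late prefix contains both and has $y'$ in its core, so its load is unchanged and no $\ell_a$ increases. For a wide prefix, the load drops by at most one and each $\ell_a$ grows by at most one, so the surplus drops by at most $n+1$. Hence the new set is feasible. It has the same size as $X$, and its deleted items have a smaller sum of best ranks. This contradicts the choice of $X$.
\qed
\end{proof}

\subsection{Frames: Checking Feasibility Locally}

A \emph{frame} is a tuple $\F=(\Q,\R,Y,t)$, where $\Q\le\R$ are prefixes, $Y\subseteq I(\R)\setminus C(\Q)$, and $t\in\{0,\dots,m\}$. A set $X$ \emph{fits} $\F$ if
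$$X\cap\bigl(I(\R)\setminus C(\Q)\bigr)=Y\qquad\text{and}\qquad|X\cap C(\Q)|=t.$$
In that case, every prefix $\S$ with $\Q\le\S\le\R$ satisfies
\begin{equation}
\label{eq:local}
\ell_a(\S)=t+|Y\cap S_a|,\qquad b(\S)=t+|Y\cap I(\S)|.
\end{equation}
We call $\F$ \emph{clean} if the surplus computed from~(\ref{eq:local}) is nonnegative for all such $\S$. This property depends on the frame alone.

Cleanness can be tested in time $n^{O(n)}m^{O(1)}$. Indeed, the vector $(|Y\cap S_a|)_{a\in N}$ determines the sets $Y\cap S_a$, and hence the surplus. Its entry for $a$ ranges from $|Y\cap Q_a|$ to $|Y\cap R_a|$. By~(\ref{eq:surplus}), it suffices to try the vectors whose entries differ pairwise by at most $T$. There are at most $(m+1)(T+1)^n$ of these.

A frame $(\Q',\R',Y',t')$ is a \emph{successor} of $(\Q,\R,Y,t)$ if
\begin{itemize}
\item[(S1)] $\Q\le\Q'\le\R\le\R'$,
\item[(S2)] $Y\setminus C(\Q')=Y'\cap I(\R)$ and $t'=t+|Y\cap C(\Q')|$, and
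\item[(S3)] $|Y\cap R_a|>|Y\cap Q'_{a'}|+T$ for all agents $a,a'$.
\end{itemize}
Condition (S2) says that the two frames agree where they overlap. Condition (S3) makes the overlap too long for an obstruction to reach across it. A frame is \emph{initial} if $\Q$ is empty and $t=0$. It is \emph{final} if $\R$ is full, and then its \emph{value} is $t+|Y|$. A \emph{certificate} is a sequence of clean frames that leads from an initial frame to a final one, each frame being a successor of the previous one. Its value is that of its last frame.

\begin{lemma}
\label{lem:glue}
If there is a certificate of value $v$, then there is a feasible set of size~$v$, and it can be computed from the certificate in polynomial time.
\end{lemma}

\begin{proof}
Let the frames be $\F_j=(\Q_j,\R_j,Y_j,t_j)$ for $1\le j\le p$, and let $X_j=Y_1\cup\dots\cup Y_j\subseteq I(\R_j)$. We show by induction that $X_j$ fits $\F_1,\dots,\F_j$. This is clear for $j=1$. By (S2) we have $X_{j+1}\cap I(\R_j)=X_j$, so $X_{j+1}$ still fits the earlier frames. Using $X_j\setminus C(\Q_j)=Y_j$ and $C(\Q_j)\subseteq C(\Q_{j+1})$, we also obtain
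\begin{align*}
X_{j+1}\setminus C(\Q_{j+1})&=\bigl(Y_j\setminus C(\Q_{j+1})\bigr)\cup Y_{j+1}=Y_{j+1},\\
|X_{j+1}\cap C(\Q_{j+1})|&=t_j+|Y_j\cap C(\Q_{j+1})|=t_{j+1}.
\end{align*}
Thus $X=X_p$ fits all the frames, and $|X|=v$.

Suppose that $\S$ is an obstruction for $X$, and let $j$ be the least index with $\S\le\R_j$. We claim that $\Q_j\le\S$. This is trivial for $j=1$. If $j>1$, then $\S\not\le\R_{j-1}$, so some agent $a$ has $\ell_a(\S)\ge\ell_a(\R_{j-1})$. Since $\S$ is narrow, (S3) gives
$$\ell_{a'}(\S)\ge\ell_a(\S)-T\ge\ell_a(\R_{j-1})-T>\ell_{a'}(\Q_j)$$
for every agent $a'$, which proves the claim. But then $\F_j$ is not clean, a contradiction. So $X$ is feasible by Lemma~\ref{lem:hall}.
\qed
\end{proof}

Call a frame $(\Q,\R,Y,t)$ \emph{simple} if $\Q$ and $\R$ are balanced, $|\delta(\Q)|\le T+k$, and $Y$ is the union of two simple sets and at most $T$ items of $\delta(\Q)$.

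\begin{lemma}
\label{lem:certificate}
Every yes-instance has a certificate that consists of at most $m+1$ simple frames and whose value is the maximum size of a feasible set.
\end{lemma}

\begin{proof}
Take the set $X$ and the milestones of Section~\ref{sec:structure}; note that $s\le m$. For $0\le i\le\max\{s-1,0\}$, let $\F_i$ be the frame with prefixes $\Q^i$ and $\Q^{i+2}$ that $X$ fits. These frames are clean, because $X$ is feasible. The first is initial, and the last is final and has value $|X|$. Consecutive frames $\F_i$ and $\F_{i+1}$ satisfy (S1) because the milestones form a chain, and (S2) because $X$ fits both. Since $i+1<s$ for such a pair, (S3) follows from~(\ref{eq:spacing}).

It remains to see that $\F_i$ is simple. Milestones are narrow. So they are balanced, and $\delta(\Q^i)$ consists of at most $T$ kept and at most $k$ deleted items. Finally,
$$I(\Q^{i+2})\setminus C(\Q^i)=\delta(\Q^i)\cup D_i\cup D_{i+1},$$
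and the sets $X\cap D_i$ and $X\cap D_{i+1}$ are simple by Lemma~\ref{lem:structure}.
\qed
\end{proof}

\subsection{The Algorithm}

On input $(\P,k)$ we proceed as follows.

\smallskip
{\bf Step 1: List the frames.} Generate all simple frames, and discard those that are not clean.

{\bf Step 2: Search.} Compute the frames that can be reached from an initial frame by repeatedly passing to a successor in the list.

{\bf Step 3: Report.} If no reachable final frame has value at least $m-k$, reject. Otherwise take a path to one of maximum value, and output the feasible set given by Lemma~\ref{lem:glue}.

\begin{theorem}
\label{thm:algo}
PID can be solved in time $(n+k)^{O(n^2)}m^{O(1)}$. For a yes-instance, a feasible set of maximum size is found within the same time. In particular, PID is fixed-parameter tractable with parameter $n+k$, and it is solvable in time $m^{O(n^2)}$.
\end{theorem}

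\begin{proof}
Correctness follows from Lemmas~\ref{lem:glue} and~\ref{lem:certificate}. A simple frame is specified by two balanced prefixes, two simple sets, the number $t$, and at most $T$ items out of at most $T+k$. So all simple frames can be listed in time $(n+k)^{O(n^2)}m^{O(1)}$. Testing a frame for cleanness takes $n^{O(n)}m^{O(1)}$ time, and testing a pair of frames for succession takes polynomial time. This gives the first bound. For the second, we may assume $k\le m$. We may also assume $n\le m$, as otherwise only the empty set is feasible.
\qed
\end{proof}

\begin{theorem}
\label{thm:complete}
PID is $\XNLP$-complete when parameterized by the number of agents.
\end{theorem}

\begin{proof}
Hardness is part of Theorem~\ref{thm:lower}. For membership, note that a simple frame is described by $O(n^2)$ integers from $\{0,\dots,m\}$: the lengths of the lists in six prefixes, at most $13T$ individual items, and $t$. Given this description, membership in $Y$ can be decided in logarithmic space.

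We guess at most $m+1$ such descriptions one after another, storing only the last two. We verify that they describe frames forming a certificate of value at least $m-k$. The test for cleanness enumerates its vectors one at a time. Hence the procedure takes $n^{O(n)}m^{O(1)}$ time and $O(n^2\log(n+m))$ space. It is correct by Lemmas~\ref{lem:glue} and~\ref{lem:certificate}.
\qed
\end{proof}

\section{Conclusion}

We have determined how the complexity of PID depends on the number of agents. The problem is $\XNLP$-complete with parameter $n$. It is solvable in time $m^{O(n^2)}$, and under the ETH the order of this exponent cannot be improved, even for very weak approximations. Hard instances with few agents need many deletions, since the problem is fixed-parameter tractable with parameter $n+k$.

We have not tried to optimize the constant in the exponent, and a practical algorithm for four or five agents would need further ideas. For unequal entitlements, Theorem~\ref{thm:weights} leaves open the smallest number of agents for which the problem is $\mathsf{NP}$-hard. It would also be interesting to know whether rounding forces a quadratic exponent when proportionality is to be reached by adding or replacing items.

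\end{document}
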